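\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{maintheorem}{Main Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hG}{\widehat{\Gamma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\title{Testing the geometry behind random matrix results:\\ necessary and sufficient conditions and an optimal diagnostic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random matrix theory predicts how shrinkage estimators of covariance behave when the dimension $p$ is comparable to the sample size. The predictions depend on the geometry of the data, and users have been advised to check that geometry first. We determine what has to be checked and how many observations the check takes. We assume only i.i.d.\ observations, a bounded second moment matrix and uniform integrability of $\|X\|^2/p$.

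For a given shrinkage target, the Gaussian prediction is correct if and only if the observations are nearly orthogonal and lie near one explicit ellipsoid. In particular, an isotropic distribution obeys the Marchenko--Pastur law if and only if its samples are nearly orthogonal and lie near the sphere of radius $\sqrt p$.

The prediction is correct for all targets if and only if the graph of squared scalar products is quasi-random. One statistic, computable in polynomial time, decides this from any number of observations proportional to $p$, and no statistic decides it from $o(p)$ observations. If normalized quadratic forms may fluctuate by $\delta$ under the null hypothesis, the sample complexity is exactly of order $\max(\sqrt p,\,p\delta^4)$.
\end{abstract}

\section{Introduction}

Multivariate procedures are routinely applied to datasets whose dimension $p$ is comparable to the sample size $n$. Many of them, including ridge regression, regularized discriminant analysis and portfolio optimization, invert a matrix $\cS+A$, where $\cS$ is the sample covariance matrix and $A$ is a shrinkage target. For Gaussian data with covariance $\Sigma$, random matrix theory says that $(\cS+A)^{-1}$ acts like $(\gamma\Sigma+A)^{-1}$ for an explicit scalar $\gamma$. Risk formulas and tuning rules are derived from this prediction.

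El Karoui and K\"osters \cite{EK} showed that the prediction survives large changes of distribution, provided that linear and quadratic forms in the observations concentrate. They also showed that it changes once each observation is multiplied by a random radius. They concluded that the geometry of the cloud of points is what matters and that it should be tested before the formulas are used. They suggested histograms of norms and scalar products for this purpose. This leaves three questions.
\begin{enumerate}
\item Which geometric properties are needed? Concentration forces the points to lie near a sphere and to be nearly orthogonal \cite{EK09}. A user needs the implication in the other direction.
\item Can the properties be checked? The usual hypothesis concerns all quadratic forms at once, a space of dimension about $p^2/2$. The empirical distribution of $p$ observations violates it even for data that are uniform on a sphere.
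\item How many observations does a check require, if it may not rely on unverified assumptions about moments of linear forms?
\end{enumerate}

Most earlier work gives sufficient conditions. Bai and Zhou \cite{BZ} extended the Marchenko--Pastur theorem \cite{MP} under concentration of quadratic forms, and recent quantitative results start from hypotheses of the same type \cite{Louart,MM}. The hypothesis is not necessary for the limiting spectrum \cite{Adamczak}. For random subsets of tight frames, limit laws are known when the scalar products decay polynomially \cite{Farrell,Kunisky}. The closest result to ours is due to Yaskov \cite{Yaskov}. For isotropic vectors, he proved that the Marchenko--Pastur law forces the norm to concentrate, and that it holds for all projections of the data exactly when all quadratic forms concentrate. On the statistical side, Liu, Wang and Lopes \cite{LWL} give a goodness-of-fit test for the independent component model. That model is one of many under which the predictions hold, so rejecting it does not show that they fail. We know of no test for the validity of the predictions themselves, and of no lower bound for such a test.

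We answer the three questions. The first has a simple answer, which rests on a tensor inequality for fourth moments. For the second we turn concentration of quadratic forms into a property of a weighted graph, and read that property from a sampled subgraph. The graph can be very sparse, and the third question comes down to how sparse it can be. We settle this with the noncommutative Grothendieck inequality and a count of four-cycles.

Section 2 states the main results and explains where they come from. Section 3 contains the proofs. Section 4 treats individual quadratic forms and the use of histograms, and Section 5 concludes. The Appendix deals with spectral distributions.

\section{Strategy and overview of the results}

\subsection{The prediction}

Let $X_1,\dots,X_n$ be independent copies of $X\in\R^p$, and let $Y$ be one more copy. The law of $X$ depends on $p$, limits are taken as $p\to\infty$, and $p/n$ stays bounded away from $0$ and $\infty$. Put
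$$
\Sigma=\E XX',\qquad \cS=\frac1n\sum_{i=1}^nX_iX_i',\qquad G=(\cS+A)^{-1}.
$$
Fix a function $\omega\ge0$ with $\omega(L)\to0$ as $L\to\infty$. Our standing assumption is that the law of $X$ lies in the class $\cP_p(\omega)$ defined by
\begin{equation}\label{standing}
\Sigma\preceq I,\qquad \frac1p\,\E\big[\|X\|^2\,\one\{\|X\|^2>Lp\}\big]\le\omega(L)\quad\text{for all }L\ge1 .
\end{equation}
The first condition normalizes a bounded second moment matrix. Something like the second is unavoidable in a testing problem, since otherwise an event that is never observed could carry a fixed share of $\tr\Sigma$. We do not assume that $\E X=0$.

A \emph{target} is a deterministic sequence of symmetric matrices with $tI\preceq A\preceq t^{-1}I$ for some fixed $t>0$. Define $Q$, $\alpha$ and $\gamma\in(0,1]$ by
\begin{equation}\label{Q}
Q=(A+\gamma\Sigma)^{-1},\qquad \alpha=\frac1n\tr\Sigma Q,\qquad \gamma=\frac1{1+\alpha}.
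\end{equation}
The solution is unique. Indeed \eqref{Q} says that $F(\gamma)=1$, where $F(g)=g+\frac1n\tr\big(I-A(A+g\Sigma)^{-1}\big)$ has $F(0)=0$ and $F'\ge1$. We say that \emph{the Gaussian prediction holds at $A$} if $p^{-1}\tr B(G-Q)\to0$ in probability for every deterministic sequence $B$ of operator norm at most $1$.

\subsection{For one target, norms and angles decide}

Theorem \ref{thm:one} shows that the prediction holds at $A$ if and only if the sample is nearly orthogonal and the single quadratic form $X'QX/p$ concentrates. Here is its isotropic case, proved in the Appendix. It needs no assumption beyond isotropy.

\begin{theorem*}
Let $\E XX'=I$ and $p/n\to y\in(0,\infty)$. The spectral distribution of $\cS$ converges in probability to the Marchenko--Pastur law if and only if
$$
\frac{\|X_1\|^2}{p}\to1\qquad\text{and}\qquad \max_{2\le j\le n}\frac{|X_1'X_j|}{p}\to0\qquad\text{in probability.}
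$$
\end{theorem*}

\subsection{For all targets, one statistic decides}

We measure the failure of the usual hypothesis by the \emph{defect}
$$
\Delta=\sup\Big\{\tfrac1p\,\E\big|X'MX-\tr M\Sigma\big|\ :\ M\text{ symmetric},\ \|M\|\le1\Big\}.
$$
Gaussian vectors have $\Delta\le\sqrt{2/p}$. In the notation of \cite{EK}, $\Delta\le2\sqrt{b_{Q_2}(2;X)}/p$. Theorem \ref{thm:all} shows that the prediction holds at every target exactly when $\Delta\to0$.

The diagnostic uses $2m$ observations, split into $X_1,\dots,X_m$ and $Y_1,\dots,Y_m$. The number $m$ need not be comparable to $n$. Let $W_{ij}=(X_i'Y_j)^2/p$, let $\overline W$ be the average of these $m^2$ numbers, and put
$$
\hG=\frac1{m^2}\max_{a,b\in\{\pm1\}^m}\sum_{i,j=1}^m a_ib_j\,(W_{ij}-\overline W).
$$
Replacing the signs by unit vectors gives a semidefinite program whose value lies between $\hG$ and $2\hG$, by Grothendieck's inequality \cite{AN}. All our conclusions therefore hold for that value too, and it can be computed in polynomial time.

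\begin{maintheorem}
Suppose that $\liminf m/p>0$. For every sequence of laws in $\cP_p(\omega)$, the Gaussian prediction holds at all targets if and only if $\hG\to0$ in probability. If $\liminf m/p=0$, no statistic of the $2m$ observations has this property.
\end{maintheorem}

So the hypothesis of the theory becomes checkable precisely at the sample sizes for which the theory is designed. Behind this is a finer result, Theorem \ref{thm:rate}. If $p^{-1/2}\le\delta\to0$, the hypothesis $\Delta\le\delta$ can be tested consistently against $\Delta\ge\eps$, for every fixed $\eps>0$, if and only if
$$
m\gg\sqrt p\vee p\delta^4 .
$$
The statistic $\hG$ attains this bound without knowledge of $\delta$.

\subsection{Heuristics}

This subsection is motivation only. The term $\sqrt p$ is a birthday bound. A law supported on $p$ random points of a sphere has a large defect, but it looks uniform until a point is drawn twice.

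For the other term, let $X$ have about $r$ nonzero coordinates, placed at random. Its defect is of order $\delta=r^{-1/2}$. Compare this with a law that first picks one of two hidden halves of the coordinates, and then places the $r$ entries inside that half. The second law has a defect of order one. Under both laws, two observations share a coordinate with probability about $r^2/p$. With far fewer than $p/r^2=p\delta^4$ observations, the graph of overlaps is a forest and does not reveal the halves.

The main work is to show that no law with defect $\delta$ has a sparser graph than these examples allow. This is Lemma \ref{lem:key}.

\section{Results and proofs}

\paragraph{Notations} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_F$ for the Hilbert--Schmidt norm. Constants $c,C>0$ may depend on $t$ and on the bounds on $p/n$. For a bounded function $f$ we put $\Sigma_f=\E f(X)XX'$. Given $L\ge1$, we put $\tilde X=X\one\{\|X\|^2\le Lp\}$. Finally $Z\sim\mathcal N(0,\Sigma)$ is independent of everything else, and $\cS_Z$ is the analogue of $\cS$ for $n$ copies of $Z$.

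\subsection{Setup and basic identities}

If $M\succeq tI$, then
\begin{equation}\label{rankone}
M^{-1}-\Big(M+\frac{xx'}n\Big)^{-1}=\frac{M^{-1}xx'M^{-1}/n}{1+x'M^{-1}x/n}
\end{equation}
is positive semidefinite with trace at most $1/t$. If $D$ is symmetric and independent of $X$, then $\Sigma\preceq I$ gives
\begin{equation}\label{nuclear}
\E|X'DX|\le\E\|D\|_1 .
\end{equation}
The Efron--Stein inequality says that $\var U\le\sum_j\E(U-U_j)^2$ whenever $U$ is a function of independent variables and $U_j$ does not depend on the $j$th one. With \eqref{rankone} it yields
\begin{equation}\label{tracevar}
\var(\tr BG)\le n\|B\|^2/t^2 .
\end{equation}
Hence the prediction holds at $A$ if and only if $\|\E G-Q\|_1=o(p)$.

Take $X=X_n$, let $G_-$ be $G$ with the $n$th term of $\cS$ removed, and put $q=X'G_-X/n$. Since $X'G=X'G_-/(1+q)$ and $I-AG=\cS G$,
\begin{equation}\label{master}
I-A\,\E G=\E\,\frac{XX'G_-}{1+q}.
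\end{equation}
For any function $w:\R^p\to[0,1]$ it follows that
\begin{equation}\label{weights}
(A+\Sigma_w)\E G-I=\E\Big[\Big(w(X)-\frac1{1+q}\Big)XX'G_-\Big]+\Sigma_w\,\E(G-G_-).
\end{equation}
Now $\|XX'G_-\|_1\le\|X\|^2/t$, and $\|X\|^2/p$ is uniformly integrable. Therefore
\begin{equation}\label{closure}
w(X)-\frac1{1+q}\to0\text{ in probability}\quad\Longrightarrow\quad\|\E G-(A+\Sigma_w)^{-1}\|_1=o(p).
\end{equation}

\subsection{On near-orthogonality}

We call the sample \emph{nearly orthogonal} if $\max_{2\le j\le n}|X_1'X_j|/p\to0$ in probability. Put $\kappa_L=p^{-3}\E(\tilde X'\tilde Y)^4$.

\begin{lemma}\label{lem:orth}
\begin{enumerate}[(i)]
\item The sample is nearly orthogonal if and only if $\kappa_L\to0$ for every $L$.
\item If $aI\preceq M\preceq bI$ with $a\ge0$, then $a^4\kappa_L\le p^{-3}\E(\tilde X'M\tilde Y)^4\le b^4\kappa_L$.
\end{enumerate}
\end{lemma}

Part (ii) transfers near-orthogonality from the Euclidean scalar product to every comparable one. It will take the place of assumptions on linear forms.

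\begin{proof}
(i) Let $\pi_\eps(x)=\PP(|x'Y|>\eps p)$. Given $X_1$, the maximum exceeds $\eps$ with probability $1-(1-\pi_\eps(X_1))^{n-1}$. So near-orthogonality means that $p\pi_\eps(X)\to0$ in probability for every $\eps$. By Chebyshev's inequality $p\pi_\eps(X)\le\|X\|^2/(\eps^2p)$, which is uniformly integrable. Near-orthogonality is thus equivalent to $p\,\PP(|X'Y|>\eps p)\to0$ for every $\eps$. The claim follows from
$$
\kappa_L\le\eps^2+L^4p\,\PP(|X'Y|>\eps p),\qquad p\,\PP(|X'Y|>\eps p)\le\frac{\kappa_L}{\eps^4}+\frac{2\omega(L)}{\eps^2}.
$$
(ii) Let $T=\E\tilde X^{\otimes4}$. By independence, $\E(\tilde X'M\tilde Y)^4=\langle T,M^{\otimes4}T\rangle$. The spectrum of $M^{\otimes4}$ lies in $[a^4,b^4]$, and $\langle T,T\rangle=p^3\kappa_L$.
\end{proof}

\subsection{On the prediction at a single target}

Let $\ell_i=X_i'GX_i/n$ be the leverage of observation $i$, and let $\bar\ell$ be the average leverage.

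\begin{theorem}\label{thm:one}
Assume \eqref{standing}, and let $A$ be a target. The following are equivalent.
\begin{enumerate}[(a)]
\item The Gaussian prediction holds at $A$.
\item The sample is nearly orthogonal, and $(X'QX-\tr\Sigma Q)/p\to0$ in probability.
\item $\frac1n\sum_i|\ell_i-\bar\ell|\to0$ in probability.
\item $\E\log\det(\cS+A)=\E\log\det(\cS_Z+A)+o(p)$.
\end{enumerate}
In all cases, $\E\log\det(\cS+A)\le\E\log\det(\cS_Z+A)+C$.
\end{theorem}

Condition (b) is geometric and condition (c) is observable. Condition (d) shows that agreement of a single number forces agreement of the whole matrix. The first step of the proof is an equality case of Jensen's inequality, an idea used in \cite{Yaskov}.

\begin{proof}
We go through the condition
\begin{equation}\label{H}
\E|q-\E q|\to0 .
\end{equation}
As $q\le\|X\|^2/(nt)$ is uniformly integrable, \eqref{H} holds as soon as $q$ is close in probability to some deterministic sequence.

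\smallskip\noindent$\bullet$ \textbf{Conditions (a), (c) and \eqref{H} are equivalent.}
Assume (a). Then $\E q=\frac1n\tr\Sigma\,\E G_-=\alpha+o(1)$. Taking traces in \eqref{master},
$$
\E\frac q{1+q}=\frac1n\tr(I-AQ)+o(1)=\frac\alpha{1+\alpha}+o(1).
$$
The identity
$$
\frac\alpha{1+\alpha}+\frac{q-\alpha}{(1+\alpha)^2}-\frac q{1+q}=\frac{(q-\alpha)^2}{(1+\alpha)^2(1+q)}
$$
now gives $\E[(q-\alpha)^2/(1+q)]\to0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{qalpha}
\E|q-\alpha|\to0 ,
\end{equation}
which implies \eqref{H}. Conversely, assume \eqref{H} and apply \eqref{closure} with the constant $w=g=1/(1+\E q)$. Then $\E q=\frac1n\tr\Sigma(A+g\Sigma)^{-1}+o(1)$, that is, $F(g)=1+o(1)$. Since $F'\ge1$, we get $g-\gamma\to0$, and (a) follows.

Next, $\bar\ell=\frac1n\tr(I-AG)$ has variance $O(1/n)$ by \eqref{tracevar}. So (c) says that $\ell_n=q/(1+q)$ is close in probability to its mean. That mean is bounded away from $1$, so (c) is equivalent to \eqref{H}.

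\smallskip\noindent$\bullet$ \textbf{(a) implies (b).}
Put $\bar q(X)=\E[q\mid X]=X'(\E G_-)X/n$. By \eqref{qalpha}, $\E|\bar q(X)-\alpha|\to0$. By (a) and \eqref{nuclear}, $\E|\bar q(X)-X'QX/n|\to0$. This proves the second half of (b).

Let $G_=$ be $G_-$ with $X_1$ also removed, and put
$$
\psi(x,y)=\E\,\frac{(x'G_=y)^2}{1+y'G_=y/n}.
$$
By \eqref{rankone}, $\E[q\mid X,X_1]$ equals a function of $X$ minus $\psi(X,X_1)/n^2$. Given $X$, centered functions of different $X_j$ are orthogonal. Bessel's inequality therefore gives
$$
\var(q\mid X)\ge\frac{n-1}{n^4}\,\var\big(\psi(X,Y)\mid X\big).
$$
Fix $L$. On the event $\|X\|^2\le Lp$ the variable $q$ is bounded, so by \eqref{H} the expectation of the left side over this event tends to $0$. On the same event $\E[\psi(X,Y)\mid X]\le Lp/t^2$. Hence $\E\psi(\tilde X,\tilde Y)^2=o(p^3)$.

By Jensen's inequality, $\psi(\tilde X,\tilde Y)\ge(\tilde X'(\E G_=)\tilde Y)^2/(1+CL)$. Also $\E G_=\succeq(A+\Sigma)^{-1}\succeq cI$, since inversion is operator convex. Lemma \ref{lem:orth} gives $\kappa_L\to0$, and so the sample is nearly orthogonal.

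\smallskip\noindent$\bullet$ \textbf{(b) implies (a): Efron--Stein aspects.}
Let $\tilde q$ be $q$ computed from $\tilde X_1,\dots,\tilde X_n$. By \eqref{rankone}, \eqref{nuclear} and \eqref{standing}, $\E|q-\tilde q|\le C\omega(L)$. For $j<n$, deleting $\tilde X_j$ changes $\tilde q$ by at most $(\tilde X'M\tilde X_j)^2/n^2$, where $0\preceq M\preceq I/t$ is independent of $(X,X_j)$. By the Efron--Stein inequality and Lemma \ref{lem:orth},
$$
\E\var(\tilde q\mid X)\le(p/n)^3\,t^{-4}\kappa_L\to0 .
$$
Letting $L\to\infty$, we obtain $\E|q-\bar q(X)|\to0$. So \eqref{closure} applies with $w=1/(1+\bar q)$, and
$$
\|\E G-R\|_1=o(p),\qquad\text{where } R=(A+\Sigma_w)^{-1}.
$$

\smallskip\noindent$\bullet$ \textbf{(b) implies (a): stability.}
Let $D=Q-R$. By the last display, \eqref{nuclear} and (b), there are numbers $\eps_p\to0$ and events $E$ of probability $1-o(1)$ on which
$$
X'QX/n\le\alpha+\eps_p,\qquad|\alpha-\bar q(X)-X'DX/n|\le\eps_p .
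$$
We have $R^{-1}DQ^{-1}=R^{-1}-Q^{-1}=\E[(w(X)-\gamma)XX']$ and $w-\gamma=\gamma w\,(\alpha-\bar q)$. Therefore
$$
N:=\frac1n\tr(DR^{-1}DQ^{-1})=\E\Big[(w(X)-\gamma)\frac{X'DX}n\Big]=\gamma\,\E\Big[\one_E\,w(X)\Big(\frac{X'DX}n\Big)^2\Big]+o(1).
$$
The complement of $E$ is negligible here because $|w-\gamma|\le1$ and $X'DX/n$ is uniformly integrable. Now use $(X'DX)^2\le(X'QX)(X'DQ^{-1}DX)$ and $\Sigma_w\preceq R^{-1}$ to get
$$
N\le\gamma(\alpha+\eps_p)\,N+o(1).
$$
Since $\gamma\alpha=\alpha/(1+\alpha)\le1-c$, we conclude that $N\to0$. As $\|D\|_F^2\le nN/t^2$, this gives $\|D\|_1=o(p)$ and proves (a).

\smallskip\noindent$\bullet$ \textbf{Condition (d): Lindeberg aspects.}
For $s\in[0,1]$, let $P_s$ be the mixture of the laws of $X$ and $Z$ with weights $s$ and $1-s$. Let $\Psi(s)=\frac1n\E\log\det(\cS+A)$ under $P_s$. Let $G_s$ be $G_-$ built from $n-1$ draws of $P_s$, and put $q_s=X'G_sX/n$ and $d_s=\frac1n\tr\Sigma G_s\le C$. The determinant formula for a rank-one update gives
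$$
\Psi'(s)=\E\log(1+q_s)-\E\log(1+Z'G_sZ/n).
$$
Given $G_s$, the variable $Z'G_sZ/n$ has mean $d_s$ and variance $O(1/n)$. Hence
$$
\Psi(0)-\Psi(1)=\int_0^1J(s)\,ds+O(1/n),\qquad J(s)=\E\log\frac{1+d_s}{1+q_s}=\E\,\phi\Big(\frac{q_s-d_s}{1+d_s}\Big),
$$
where $\phi(u)=u-\log(1+u)\ge0$. This proves the last assertion of the theorem.

Put $e(s)=\E|q_s-d_s|$. Since $\phi$ is convex and $\phi(u)\ge\phi(|u|)$, we have $c\,e(s)^2\le J(s)\le e(s)$. Coupling the samples and using \eqref{rankone} and \eqref{nuclear} gives $|e(s)-e(s')|\le4|s-s'|/t$. So (d) implies $e(1)\to0$, which implies \eqref{H} by \eqref{tracevar}.

Conversely, suppose (b) holds. Each $P_s$ has the same $\Sigma$ and $Q$, and satisfies \eqref{standing} with a larger $\omega$. It also satisfies (b), because the Gaussian law does and $\kappa_L^{1/2}=p^{-3/2}\|\E\tilde X^{\otimes4}\|$ is convex in the law. Then \eqref{H} for $P_s$ gives $s\,e(s)\to0$ for each $s$, and (d) follows by dominated convergence.
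\end{proof}

\subsection{On the prediction at all targets}

Let $W(x,y)=(x'y)^2/p$ and $W=W(X,Y)$, so that $\E W=\tr\Sigma^2/p\le1$. Define
$$
\Gamma=\sup_{|f|,|g|\le1}\E\big[f(X)g(Y)(W-\E W)\big].
$$
The condition $\Gamma\to0$ says that the graph with edge weights $W(x,y)$ is quasi-random, in the sense of the discrepancy condition of \cite{CGW}.

\begin{theorem}\label{thm:all}
Assume \eqref{standing}. The Gaussian prediction holds at every target if and only if $\Delta\to0$. Moreover $\Delta^2/4\le\Gamma\le2\Delta$.
\end{theorem}

The first sentence is the analogue for shrinkage targets of the results of \cite{BZ,Yaskov}. The second expresses the condition through scalar products alone.

\begin{proof}
We have $\E|q-\frac1n\tr\Sigma G_-|\le C\Delta$. So $\Delta\to0$ implies \eqref{H}, by \eqref{tracevar}. Conversely, let $M$ attain the supremum defining $\Delta$. Put $Q=(3I+M)/8$, $\gamma=1/(1+\frac1n\tr\Sigma Q)$ and $A=Q^{-1}-\gamma\Sigma$. Then $I\preceq A\preceq4I$ and \eqref{Q} holds. If the prediction holds at this $A$, then Theorem \ref{thm:one}(b) and uniform integrability give $\E|X'QX-\tr\Sigma Q|=o(p)$. The same argument applies with $M$ replaced by $0$, and subtracting gives $\Delta\to0$.

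For $|f|\le1$, put $C_f=\Sigma_f-(\E f)\Sigma$. By duality $\Delta=\sup_f\|C_f\|_1/p$. We have
$$
p\,\E[f(X)g(Y)(W-\E W)]=\tr C_f\Sigma_g+(\E f)\tr\Sigma C_g .
$$
The right side is at most $2p\Delta$. Taking $(f-\E f)/2$ for both test functions gives $\Gamma\ge\|C_f\|_F^2/(4p)\ge\|C_f\|_1^2/(4p^2)$.
\end{proof}

\subsection{On the statistic $\hG$}

Put $\tau(h)=\E[W\one\{W>h\}]$. This is the weight carried by the heavy edges of the graph.

\begin{lemma}\label{lem:sampling}
Assume \eqref{standing}. For all $L,h\ge1$, and with $C$ a numerical constant,
\begin{align}
\E(\Gamma-\hG)_+&\le C\omega(L)+CL\Big(\frac1{\sqrt m}+\frac{\sqrt p}m\Big),\label{low}\\
\E\hG&\le2\Gamma+16\sqrt{h/m}+8\tau(h).\label{up}
\end{align}
\end{lemma}

Bounds of this kind for the cut norm of a random submatrix go back to \cite{AVKK}. The use of symmetrization and contraction follows \cite{RV}.

\begin{proof}
Let $V(x,y)=W(x,y)-\E W$, and let $\Gamma^*$ be $\hG$ with $\overline W$ replaced by $\E W$. Then $|\hG-\Gamma^*|\le|\overline W-\E W|\le\Gamma^*$.

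For $|f|,|g|\le1$, the statistic $U_{f,g}=m^{-2}\sum_{i,j}f(X_i)g(Y_j)V(X_i,Y_j)$ is at most $\Gamma^*$. Replacing $W(X_i,Y_j)$ by $W(\tilde X_i,\tilde Y_j)$ changes it by at most $2\omega(L)$ in $L^1$. The truncated kernel is at most $L^2p$, has mean at most $1$, and has conditional mean at most $L$ given either argument. By Hoeffding's decomposition, the truncated statistic has variance at most $CL^2(1/m+p/m^2)$. Apply this to nearly optimal $f,g$ and to $U_{1,1}=\overline W-\E W$. This proves \eqref{low}.

For \eqref{up}, let $\xi_j$ be independent random signs. Symmetrization and the contraction principle \cite[Chapters 4 and 6]{LT} give, for a class $\mathcal U$ of functions,
\begin{equation}\label{contraction}
\E\sup_{u\in\mathcal U}\frac1m\sum_j|u(Y_j)|\le\sup_{u\in\mathcal U}\E|u(Y)|+2\,\E\sup_{u\in\mathcal U}\frac1m\sum_j\xi_ju(Y_j).
\end{equation}
Put $\rho=\E|\frac1m\sum_j\xi_jV(X,Y_j)|$, and write $Vg(x)=\E[V(x,Y)g(Y)]$. Condition on the $X_i$ and apply \eqref{contraction} to the functions $\frac1m\sum_ia_iV(X_i,\cdot)$, for $a\in\{\pm1\}^m$. This gives
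$$
\E\Gamma^*\le\E\max_a\E_Y\Big|\frac1m\sum_ia_iV(X_i,Y)\Big|+2\rho=\E\sup_{|g|\le1}\frac1m\sum_i|Vg(X_i)|+2\rho .
$$
Apply \eqref{contraction} again, now to the functions $Vg$. Its first term is $\Gamma$ and its second is $2\rho$. So $\E\hG\le2\E\Gamma^*\le2\Gamma+8\rho$. Finally, split $W$ at height $h$. Since $\E[W^2\one\{W\le h\}]\le h$, we have $\rho\le(\sqrt h+1)/\sqrt m+\tau(h)$.
\end{proof}

\subsection{On large scalar products}

\begin{lemma}\label{lem:key}
Assume \eqref{standing}. For all $L,h\ge1$ and $\eta\in(0,1)$,
$$
\tau(4h)\le16\,\omega(L)+32L\eta+4\Big(\frac{L^4p}{h^2}+\frac{256\,p\Delta^4}{\eta^4h}\Big)^{1/4}.
$$
In particular, $\tau(h)\to0$ whenever $h/(\sqrt p\vee p\Delta^4)\to\infty$.
\end{lemma}

The proof first turns a small defect into a spectral gap, after discarding a few directions and a few points. It then shows that heavy edges would create more four-cycles than the gap permits. Grothendieck-type inequalities have been used to pass from discrepancy to eigenvalues for graphs \cite{ACHKRS} and for quantum channels \cite{BBLM}.

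We need the following theorem of Pisier and Haagerup \cite{Pisier,Haagerup}. If $\mathcal B$ is a bounded bilinear form on a product of two $C^*$-algebras, then there are states $\varphi_1,\varphi_2$ on the first and $\psi_1,\psi_2$ on the second such that
$$
|\mathcal B(a,b)|\le\|\mathcal B\|\,\big(\varphi_1(a^*a)+\varphi_2(aa^*)\big)^{1/2}\big(\psi_1(b^*b)+\psi_2(bb^*)\big)^{1/2}.
$$

\begin{proof}
$\bullet$ \textbf{Factorization.}
Let $P$ be the law of $X$. Apply the theorem to $\mathcal B(M,f)=\tr MC_f$ on $M_p(\mathbb C)\times C_0(\R^p)$. Splitting $M$ into real and imaginary parts shows that $\|\mathcal B\|\le2p\Delta$. We obtain a real matrix $\varrho\succeq0$ of trace one and a probability measure $\mu$ such that
$$
|\tr MC_f|\le4p\Delta\,(\tr\varrho M^2)^{1/2}\Big(\int f^2d\mu\Big)^{1/2}
$$
for real symmetric $M$ and real $f\in C_0(\R^p)$. This extends to bounded Borel $f$ by density in $L^2(\mu+(1+\|x\|^2)P)$. The left side ignores $P$-null sets, so the singular part of $\mu$ can be dropped. Thus there is a function $\nu\ge0$ with $\E\nu(X)\le1$ and
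\begin{equation}\label{factor}
|\tr MC_f|\le4p\Delta\,(\tr\varrho M^2)^{1/2}\big(\E\nu(X)f(X)^2\big)^{1/2}.
\end{equation}

\smallskip\noindent$\bullet$ \textbf{Trimming.}
Let $\Pi$ project onto the eigenvectors of $\varrho$ with eigenvalue at most $1/(\eta p)$. Its corank is at most $\eta p$. Put
$$
\Omega=\{x:\|x\|^2\le Lp,\ \nu(x)\le1/\eta\},\qquad x^\circ=\one_\Omega(x)\,\Pi x .
$$
Then $\E X^\circ X^{\circ\prime}\preceq I$ and $\E\|X-X^\circ\|^2\le p(\omega(L)+2L\eta)$. Consequently
$$
\E(X'Y-X^{\circ\prime}Y^\circ)^2\le4p\,(\omega(L)+2L\eta).
$$
Let $K(x,y)=x^{\circ\prime}y^\circ$, $W_0(x,y)=K(x,y)^2/p$ and $\tau_0=\E[W_0\one\{W_0>h\}]$. For real $a,b$ we have $(a+b)^2\one\{(a+b)^2>4h\}\le4a^2\one\{a^2>h\}+4b^2$. Hence
\begin{equation}\label{trim}
\tau(4h)\le4\tau_0+16\,(\omega(L)+2L\eta).
\end{equation}

\smallskip\noindent$\bullet$ \textbf{The spectral gap.}
From now on we view kernels as integral operators on $L^2(P)$. We have $\langle f,W_0f\rangle=\|M_f\|_F^2/p$, where $M_f=\E f(X)X^\circ X^{\circ\prime}$. So $W_0$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$. Its kernel is nonnegative with row integrals at most $L$, so $\lambda_1\le L$.

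If $f$ is bounded and orthogonal to $\one_\Omega$, then $M_f=\Pi C_{f\one_\Omega}\Pi$. By \eqref{factor},
$$
\|M_f\|_F^2=\tr M_fC_{f\one_\Omega}\le4p\Delta\,\frac{\|M_f\|_F}{\sqrt{\eta p}}\,\frac{\|f\|_{L^2(P)}}{\sqrt\eta}.
$$
The min-max principle gives $\lambda_2\le16\Delta^2/\eta^2$.

\smallskip\noindent$\bullet$ \textbf{Four-cycles.}
Let $H$ be the kernel $K\one\{W_0>h\}$, and let $\bar H$ be its pointwise absolute value. The nonzero eigenvalues of $K$ are those of $\E X^\circ X^{\circ\prime}$. There are at most $p$ of them, each at most $1$. H\"older's inequality for Schatten norms gives
\begin{equation}\label{manycycles}
p\,\tau_0=\tr HK\le(\tr H^4)^{1/4}p^{3/4}.
\end{equation}
On the other hand, $\bar H\le\sqrt{p/h}\,W_0$ pointwise. So $\|\bar H\|\le L\sqrt{p/h}$, and the kernel of the operator $H^2$ is bounded in absolute value by that of $\sqrt{p/h}\,W_0\bar H$. Also $\|\bar H\|_F^2=p\tau_0\le p$. Expanding in the eigenbasis of $W_0$,
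$$
\tr H^4=\|H^2\|_F^2\le\frac ph\|W_0\bar H\|_F^2\le\frac ph\big(\lambda_1^2\|\bar H\|^2+\lambda_2^2\|\bar H\|_F^2\big)\le\frac ph\Big(\frac{L^4p}h+\lambda_2^2\,p\Big).
$$
With \eqref{manycycles} this yields $\tau_0^4\le L^4p/h^2+\lambda_2^2\,p/h$. Inserting this in \eqref{trim} proves the inequality. For the last assertion, let $p\to\infty$, then $\eta\to0$, then $L\to\infty$.
\end{proof}

\subsection{On the number of observations needed}

For tests $\varphi\in[0,1]$ based on $2m$ observations, define the minimax risk
$$
\mathcal R(m,\delta,\eps)=\inf_\varphi\Big[\sup_{\Delta\le\delta}\E\varphi+\sup_{\Delta\ge\eps}\E(1-\varphi)\Big],
$$
where both suprema range over laws in $\cP_p(\omega)$.

\begin{theorem}\label{thm:rate}
Let $\delta=\delta_p\to0$ with $\delta\ge p^{-1/2}$, and put $m^*=\sqrt p\vee p\delta^4$.
\begin{enumerate}[(i)]
\item If $m/m^*\to\infty$, then $\mathcal R(m,\delta,\eps)\to0$ for every $\eps>0$. This is achieved by rejecting when $\hG>\eps^2/8$.
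\item If $m=O(m^*)$, then $\liminf\mathcal R(m,\delta,\eps)>0$ for some $\eps>0$.
\item If $m=o(m^*)$, then $\mathcal R(m,\delta,1/100)\to1$.
\end{enumerate}
\end{theorem}

The Gaussian, Gaussian copula and log-normal examples of \cite{EK} have $\Delta=O(p^{-1/2})$. Any $m\gg\sqrt p$ therefore separates all of them from every law whose defect stays bounded below. The null hypothesis can be enlarged at no cost up to $\delta=p^{-1/8}$. Beyond that point the cost grows, until it is linear in $p$.

\begin{proof}
$\bullet$ \textbf{Upper bound.}
Consider any sequence of laws. If $\Delta\ge\eps$, then $\Gamma\ge\eps^2/4$ by Theorem \ref{thm:all}, and $\E(\Gamma-\hG)_+\to0$ by \eqref{low}. If $\Delta\le\delta$, take $h=\sqrt{mm^*}$. Then $\Gamma\le2\delta$ and $h/m\to0$, while $\tau(h)\to0$ by Lemma \ref{lem:key}. So $\E\hG\to0$ by \eqref{up}. This proves (i).

All laws used below satisfy $\|X\|^2\le p$, so they meet the second condition in \eqref{standing} for every $\omega$.

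\smallskip\noindent$\bullet$ \textbf{Lower bound when $m^*=\sqrt p$.}
Let $u_1,\dots,u_p$ be independent and uniform on the sphere of radius $\sqrt p$. The null law is that of $u_1/3$. Since $\var(u_1'Mu_1)\le2\|M\|_F^2$, its defect is at most $p^{-1/2}$. The alternative is the uniform law on the $p$ points $u_k/3$.

We have $\|p^{-1}\sum_ku_ku_k'\|\to4$ in probability, as for a square Gaussian matrix. So the alternative has $\Sigma\preceq I$ with probability $1-o(1)$. Let $f$ take values $f_k=\pm1$ at these points, with $\sum_kf_k=0$ and one value equal to $0$ if $p$ is odd. Then
$$
81p^2\|C_f\|_F^2=p^2\sum_kf_k^2+\sum_{k\ne l}f_kf_l(u_k'u_l)^2=p^3+O_P(p^2).
$$
Indeed the last sum has mean $O(p^2)$, and its terms for distinct unordered pairs are uncorrelated with variance $O(p^2)$. Since $\|C_f\|\le\|\Sigma\|$, we get $\Delta\ge\|C_f\|_F^2/p\ge1/100$ with probability $1-o(1)$.

Now average over the $u_k$. Given that no index is drawn twice, the $2m$ observations are independent with the null law. Hence
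$$
\mathcal R(m,\delta,1/100)\ge\prod_{k<2m}(1-k/p)-o(1).
$$
This is bounded below if $m=O(\sqrt p)$, and it tends to $1$ if $m=o(\sqrt p)$.

\smallskip\noindent$\bullet$ \textbf{Lower bound when $m^*=p\delta^4$.}
We use a bipartite stochastic block model below its threshold \cite{FP}. Let $r=\delta^{-2}$ and $\pi=r/p$, so that $r\to\infty$ and $\pi\to0$. Fix $\theta\in[0,1]$ and $\zeta\in\{\pm1\}^p$. To generate one observation, draw a random sign $\sigma$. Given $\sigma$, draw independent Bernoulli variables $B_a$ with means $\pi(1+\theta\sigma\zeta_a)$, and independent random signs $\xi_a$. Put
$$
U=\pi^{-1/2}(\xi_aB_a)_{a\le p},\qquad X=\tfrac12\,U\,\one\{\|U\|^2\le4p\}.
$$
Then $\E UU'=I$, so \eqref{standing} holds for $X$.

Given $\sigma$, the variable $\|U\|^2/p$ has mean at most $2$ and variance at most $2/r$. Since $v\le(v-2)^2$ for $v\ge4$, we get $\E[\|U\|^2\one\{\|U\|^2>4p\}]\le2p/r$. So the defects of $U$ and $2X$ differ by at most $4/r$.

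If $\theta=0$, the coordinates of $U$ are independent, and $\var(U'MU)\le2p+p^2/r$ for $\|M\|\le1$. Thus $X$ has defect at most $r^{-1/2}=\delta$ for large $p$. This is the null law. If $\theta>0$, take $M=\mathrm{diag}(\zeta)$. Then $\E[U'MU-\tr M\mid\sigma]=p\theta\sigma$. So for large $p$, and for every $\zeta$, the defect of $X$ is at least $\theta/5$.

Draw $\zeta$ uniformly, and let $\Lambda$ be the likelihood ratio of the $2m$ vectors $U$ with respect to the null law. Put $\beta=\theta^2\pi/(1-\pi)$. Given the signs, entry $(i,a)$ contributes the factor $1+\theta\sigma_i\zeta_a(B_{ia}-\pi)/(1-\pi)$. The product of two independent random signs is a random sign, so
$$
\E_0\Lambda^2=\E\prod_{i,a}(1+\beta\sigma_i\zeta_a)\le\E\exp\Big(\beta\sum_{i\le2m}\sigma_i\sum_{a\le p}\zeta_a\Big)\le(1-2mp\beta^2)^{-1/2},
$$
provided $2mp\beta^2<1$. The last step compares random signs with standard Gaussians. Here
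$$
2mp\beta^2=(2+o(1))\,\theta^4\,\frac m{p\delta^4}.
$$
The total variation distance is at most $\frac12(\E_0\Lambda^2-1)^{1/2}$, and passing from $U$ to $X$ cannot increase it. If $m=O(p\delta^4)$, a small fixed $\theta$ keeps it below $1/2$. This gives (ii) with $\eps=\theta/5$. If $m=o(p\delta^4)$, it tends to $0$ for $\theta=1$. This gives (iii).
\end{proof}

\begin{proof}[Proof of the Main Theorem]
By Theorem \ref{thm:all}, we must decide whether $\Delta\to0$. Let $\liminf m/p>0$. If $\Delta\to0$, the upper bound above applies with $\delta=\Delta\vee p^{-1/2}$ and gives $\E\hG\to0$. If $\hG\to0$ in probability, then $\Gamma\to0$ by \eqref{low}, and so $\Delta\to0$.

Now let $m/p\to0$ along a subsequence, and suppose a statistic $T$ has the stated property. On the subsequence put $\delta=(m/p)^{1/8}$, so that $m^*=p\delta^4\gg m$, and use the last construction with $\theta=1$. Off the subsequence take $X=0$. Under the null laws $\E(|T|\wedge1)\to0$. The same then holds on average over $\zeta$, and hence for some deterministic sequence of vectors $\zeta$. Along the subsequence these laws have $\Delta\ge1/5$, a contradiction.
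\end{proof}

\section{Relevance to statistical practice}

\subsection{Individual quadratic forms and risks}

Classification thresholds and portfolio risks involve $v'Gv$ for specific vectors $v$. These were studied in \cite{EK} under bounds on linear forms and on all quadratic forms. If the first bound is kept, a single quadratic form decides the matter, and the cost of the diagnostic no longer depends on $p$.

\begin{proposition}
Suppose that $\Sigma\preceq I$ and $\E(v'X)^4\le b$ for all unit vectors $v$, with $b$ fixed.
\begin{enumerate}[(i)]
\item We have $v'(G-Q)v\to0$ in probability for every sequence of unit vectors $v$ if and only if $(X'QX-\tr\Sigma Q)/p\to0$ in probability.
\item If $m\to\infty$, however slowly, then $\hG\to0$ in probability if and only if $\Delta\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\E\|X\|^4\le bp^2$ and $\E W^2\le b^2$. So \eqref{standing} holds and the sample is nearly orthogonal.

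(i) As in \cite{EK}, the Efron--Stein inequality gives $\var(v'Gv)\le b/(nt^4)$. The first property therefore means that $\|\E G-Q\|\to0$, and it implies the second by Theorem \ref{thm:one}. Conversely, the second implies \eqref{qalpha}. Take $w=\gamma$ in \eqref{weights}. By H\"older's inequality, the first term on the right has operator norm at most $t^{-1}\sqrt b\,\|\gamma-(1+q)^{-1}\|_{L^2}\to0$. By \eqref{rankone}, the second has norm at most $1/(nt^2)$.

(ii) In the proof of Lemma \ref{lem:sampling}, both $\rho$ and the standard deviation of $U_{f,g}$ are now at most $Cb/\sqrt m$.
\end{proof}

Realized risks involve $G\Sigma_0G$ for a bounded matrix $\Sigma_0\succeq0$. The map $u\mapsto p^{-1}\tr B(\cS+A+u\Sigma_0)^{-1}$ has a bounded second derivative on $u\ge0$. So if it agrees asymptotically with its Gaussian counterpart at all targets, so does its first derivative. Thus $\Delta\to0$ also validates the Gaussian formulas for $p^{-1}\tr BG\Sigma_0G$.

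\subsection{What histograms can and cannot show}

Scalar products whose population kurtosis is that of a Gaussian certify the prediction at all targets. The computation is a version of the one behind the Welch bound \cite{Welch}.

\begin{proposition}
If $\Sigma\preceq I$ and $\E\|X\|^4<\infty$, then $\Delta^2\le2/p+\big(\E W^2-3(\E W)^2+6/p\big)^{1/2}$.
\end{proposition}

\begin{proof}
Let $T=\E X^{\otimes4}-\E Z^{\otimes4}$. Then
$$
\|T\|^2=\E(X'Y)^4-6\,\E(X'\Sigma X)^2+3(\tr\Sigma^2)^2+6\tr\Sigma^4\le\E(X'Y)^4-3(\tr\Sigma^2)^2+6p .
$$
For $\|M\|\le1$ we have $\var(X'MX)=\var(Z'MZ)+\langle T,M\otimes M\rangle\le2p+p\|T\|$.
\end{proof}

A non-Gaussian histogram can be inconclusive, even with bounded fourth moments. The next two laws are isotropic and have $\|X\|^2=p$. For both, $X'Y/\sqrt p$ converges in law to $\frac12\delta_0+\frac12\mathcal N(0,2)$.
\begin{itemize}
\item Pick the first or the second half of the coordinates at random, and fill it with independent entries $\pm\sqrt2$. The matrix $M=\mathrm{diag}(I,-I)$ shows that $\Delta\ge1$.
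\item Let $d=2^k$ with $k$ odd, and $p=d^2$. For $u\in\mathbb F_d$ put $z_u=(-1)^{\mathrm{Tr}(au^3+bu)}$, with $a,b$ independent and uniform in $\mathbb F_d$. Let $X=z\otimes\xi$, where $\xi$ consists of $d$ independent random signs. For $a\ne0$, the number $(\sum_uz_u)^2$ equals $0$ for half of the values of $b$ and $2d$ for the others \cite{Gold}. This gives the limit law. The equations $\sum_{i\le4}u_i=\sum_{i\le4}u_i^3=0$ force the $u_i$ to pair up, so $z$ has the same second and fourth moments as $\xi$. Conditioning on $z$ then gives $\var(X'MX)\le4d^3$ for $\|M\|\le1$, and so $\Delta\le2/\sqrt d$.
\end{itemize}
Both laws obey the Marchenko--Pastur law, but only the second satisfies the prediction at all targets. The statistic $\hG$ separates them because it records which pairs have large scalar products, and a histogram does not.

\section{Conclusion}

The geometric reading of random matrix results proposed in \cite{EK} can be made exact. At one target, the Gaussian prediction is equivalent to near-orthogonality together with concentration near one ellipsoid, and the leverages reveal whether this holds. At all targets, it is equivalent to quasi-randomness of the squared scalar products. This can be decided from a number of observations proportional to $p$, and in general from no fewer.

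The results concern independent observations, bounded $\Sigma$ and first-order predictions. They say nothing about extreme eigenvalues. The guarantees for the test are asymptotic, and we have not studied its calibration in finite samples or the optimal dependence on $\eps$.

\appendix
\section{A remark on spectral distributions}

Let $\mu_X$ and $\mu_Z$ be the spectral distributions of $\cS$ and $\cS_Z$. Part (ii) below is the theorem stated in Section 2.2.

\begin{theorem}
\begin{enumerate}[(i)]
\item Assume \eqref{standing}. The L\'evy distance between $\mu_X$ and $\mu_Z$ tends to $0$ in probability if and only if the sample is nearly orthogonal and $(X'\Sigma^kX-\tr\Sigma^{k+1})/p\to0$ in probability for every integer $k\ge0$.
\item Assume only that $\Sigma=I$ and $p/n\to y\in(0,\infty)$. Then $\mu_X$ converges in probability to the Marchenko--Pastur law if and only if the sample is nearly orthogonal and $\|X\|^2/p\to1$ in probability.
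\end{enumerate}
\end{theorem}

For example, fix $d\ge2$ and let $X$ be the tensor product of $k\to\infty$ independent vectors of $d$ random signs. Quadratic forms acting on the first factor do not concentrate, so the usual hypothesis fails. But $\|X\|^2=p$ and $\kappa_L=((3d-2)/d^2)^k$. So the Marchenko--Pastur law holds exactly when $d\ge3$.

\begin{proof}
(i) Suppose the geometric conditions hold, and let $A=tI$ for some $t>0$. The series $Q=\sum_{j\ge0}(I-\gamma\Sigma)^j/(t+1)^{j+1}$ converges uniformly in $p$, so Theorem \ref{thm:one}(b) holds. It also holds for $Z$. Hence $\int(\lambda+t)^{-1}d(\mu_X-\mu_Z)\to0$ in probability for every $t>0$. These functions span a dense subspace of $C_0[0,\infty)$, and both measures have expected first moment at most $1$. So the L\'evy distance tends to $0$.

Conversely, suppose the distance tends to $0$. The bound on first moments lets us integrate $\log(\lambda+t)$, so Theorem \ref{thm:one}(d) holds at every $A=tI$. Thus the sample is nearly orthogonal, and $X'(\Sigma+sI)^{-1}X/p$ concentrates in $L^1$ for $s=t/\gamma\in[t,t+p/n]$.

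Every subsequence has a further subsequence along which $s$ converges for every integer $t$, say to $s_t\ge t$. The functions $(\lambda+s_t)^{-1}$ span a dense subspace of $C[0,1]$. Indeed, the Stieltjes transform of a measure that annihilates them has zeros accumulating at infinity, so it vanishes. Approximating $\lambda^k$ by this span and using \eqref{nuclear} completes the proof.

(ii) If $\|X\|^2/p\to1$ in probability, then it converges in $L^1$, because its mean is $1$. So \eqref{standing} holds for some $\omega$, and (i) applies. It remains to show that the Marchenko--Pastur law forces $\|X\|^2/p\to1$. This is due to \cite{Yaskov}, and we recall the argument.

For $A=tI$ and $\Sigma=I$, the proof of \eqref{qalpha} uses only that $\tr(\E G-Q)=o(p)$. This follows from the Marchenko--Pastur law, so $\E|q-\E q|\to0$. The variable $\|X\|^2/n-tq$ is nonnegative, and its mean is at most $\E\tr\cS/(nt)=p/(nt)$. Hence $\limsup\E\big|\|X\|^2/p-1\big|\le2/t$. Letting $t\to\infty$ finishes the proof.
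\end{proof}

\end{document}
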